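# On Removing the Spectrum Penalty from Lossless Joint Source-Channel Coding with Explicit Linear Codes

Claude

*Autonomous unpublished manuscript*

**Abstract.** The direct theorem of Yang and Qiu for their interleaved joint source-channel coding scheme contains a penalty determined by the joint spectrum of the linear code. We prove a stronger theorem that uses the Fourier transform of this spectrum. We then construct, in deterministic polynomial time, one binary linear code of dimension $n$ and length $\lceil n\ln^6 n\rceil$, for all large $n$, whose penalty is an absolute constant for every source, channel and quantizer. A sufficiently small positive rate suffices when the channel information density given the source is at least a fixed multiple of $n$ with probability tending to one. The interleavers and the dither remain random, and decoding complexity is unrestricted.

## I. Introduction

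Random coding attains the limit of lossless joint source-channel coding for general sources and channels [2], but its codebooks have no structure. Yang and Qiu [1] replaced them by a linear code, two random interleavers, a dither and a quantizer. Their main theorem is Han's direct theorem with an extra penalty $\ln\beta'$, which measures how far the joint spectrum of the code exceeds that of a random map.

Later work kept this kind of penalty and looked for codes that make it small. It vanishes for uniformly random matrices and for ensembles derived from Gabidulin codes, and it is sublinear for certain concatenated random ensembles [4]. Averaging shows that single codes with logarithmic penalty exist [3], but does not exhibit them. There are two obstacles to doing better with this theorem.

- For a deterministic binary code of length $l$ and the identity quantizer, the penalty is at least $\frac12\ln l$ (see Section III).
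- At positive rate, a penalty of $o(n)$ for that quantizer forces the code to meet the Gilbert–Varshamov bound. We know of no polynomial-time construction of such binary codes; see [5], and [6] for a subexponential-time one.

Can a single explicit code nevertheless perform like a random code for all sources and channels? We show that it can, at nearly linear length. Theorem 1 contains the theorem of [1] as a special case and does not need a random-like spectrum. Theorem 2 applies it to an explicit code and obtains the penalty $\ln 24$, with an additive error term $1/n$.

The closest idea we know is due to Guruswami and Mosheiff [7], who showed that random puncturings of low-bias codes share the local properties of random linear codes. Puncturing corresponds to one particular quantizer, and their conclusions concern rates rather than constant-order terms. Reed–Muller codes achieve the symmetric capacity of a class of finite-state channels [8], and seeded families of linear maps handle general additive distortions [9]. Our proofs use hypercontractive level inequalities [10], [11], the splitting of a spectrum into two parts [12], and the principle that a large dual distance makes a weight distribution nearly binomial [13].

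## II. Linear Codes, Spectra and Characters

Let $\mathcal V$ and $\mathcal U$ be nontrivial finite abelian groups. A linear code is a homomorphism $F:\mathcal V^n\to\mathcal U^l$, possibly random. Put $\tilde F=\Sigma_l\circ F\circ\Sigma_n$, where $\Sigma_l,\Sigma_n$ are independent uniform coordinate permutations. Write $P_v$ for the type of $v$, $\mathcal T_P$ for the type class of $P$, and $\mathcal P^*$ for the set of types of nonzero words in $\mathcal V^n$. The normalized joint spectrum $\alpha$ of [1] is given by
$$\Pr\{\tilde F(v)=u\}=|\mathcal U|^{-l}\alpha(P_v,P_u).$$

A character $\chi$ of $\mathcal U^l$ is an $l$-tuple of characters of $\mathcal U$. Its *weight* $|\chi|$ is the number of nontrivial entries. Its *level* is its Hamming distance from the nearest constant tuple. For $v\in\mathcal T_P$, define
$$\lambda_P(j)=\max_{\chi\text{ of level }j}\big|E\,\chi(\tilde F(v))\big|.$$
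These numbers are determined by the joint spectrum. Throughout, an empty maximum or supremum is zero.

Let $c_{\mathcal U}=1$ if $|\mathcal U|=2$, and $c_{\mathcal U}=\frac{|\mathcal U|\ln(|\mathcal U|-1)}{2(|\mathcal U|-2)}$ otherwise. We use the hypercontractive inequality for the uniform measure ([10, Ch. 9] in the binary case, [11] in general). For $g:\mathcal U^l\to\mathbb C$, with $\hat g(\chi)=E[g\bar\chi]$, it states that
$$\sum_\chi\rho^{c_{\mathcal U}|\chi|}|\hat g(\chi)|^2\le\|g\|_{1+\rho}^2,\qquad 0<\rho\le1.\tag{1}$$
The complex case follows from the real one because the noise operator preserves positivity. For $t\ge0$, define
$$\omega_j(t)=\inf_{0<\rho\le1}\rho^{-c_{\mathcal U}j}e^{2\rho t/(1+\rho)},\qquad
\kappa_P(t)=|\mathcal U|\sum_{j\ge0}\lambda_P(j)\,\omega_j(t).$$

**Proposition 1.** *Let $A,A'\subseteq\mathcal U^l$ have densities $a,a'\ge e^{-t}$. If $U$ is uniform and independent of $\tilde F$, and $v\in\mathcal T_P$, then*
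$$\Pr\{U\in A,\ U+\tilde F(v)\in A'\}\le\kappa_P(t)\,aa'.$$

*Proof.* The probability equals $\sum_\chi\overline{\hat1_A(\chi)}\,\hat1_{A'}(\chi)\,E\chi(\tilde F(v))$. A character of level $j$ is a constant tuple $\chi_0$ times a character of weight $j$. Apply (1) to $1_A\bar\chi_0$ for each of the $|\mathcal U|$ constant tuples, and use $a^{2/(1+\rho)}\le a^2e^{2\rho t/(1+\rho)}$. This gives
$$\sum_{\chi\text{ of level }j}|\hat1_A(\chi)|^2\le|\mathcal U|\,\omega_j(t)\,a^2.$$
The same holds for $A'$. Now apply Cauchy–Schwarz on each level. ∎

For binary codes we index input types by their weight $w$. For $0\le j\le l/2$,
$$\lambda_w(j)=\max_{e\in\{0^l,1^l\}}\big|E(-1)^{(u+e)\cdot F(x)}\big|,\tag{2}$$
where $x$ and $u$ are independent uniform words of weights $w$ and $j$. The *bias* of $c\in\mathbb F_2^l$ is $|1-2|c|/l|$.

**Proposition 2.** *(a) Let $c\in\mathbb F_2^l$ have bias at most $\xi\in(0,1)$, and put $d=\lceil\xi^{-2}\rceil$. If $u$ is uniform of weight $j\le l/2$, then $|E(-1)^{u\cdot c}|\le(11\xi)^i$ for every integer $0\le i\le\min\{j,l/d^2\}$.*

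*(b) Let $y\in\mathbb F_2^n$ satisfy $\sigma n\le|y|\le(1-\sigma)n$, where $\sigma>0$. If $x$ is uniform of weight $w$ and $w^*=\min\{w,n-w\}$, then $|E(-1)^{x\cdot y}|\le e^{-\sigma^2w^*/8}$.*

*Proof.* (a) Fix $u$ and permute $c$ instead. Choose $i$ disjoint groups of $d$ positions, each meeting the support of $u$ exactly once. This is possible because $di\le l/2$. Condition on the entries outside the groups and on the weight within each group. This bounds the modulus by the expected product of the biases of the groups.

Sampling $di$ indices without replacement has density at most $(1-di/l)^{-di}\le e^{2d^2i^2/l}\le e^{2i}$ relative to sampling with replacement. Under the latter, the groups are independent and each has expected bias at most $\sqrt{\xi^2+1/d}\le\sqrt2\,\xi$. Finally, $\sqrt2e^2<11$.

(b) By complementing $x$, assume $w=w^*$. Fix $x$ and permute $y$. Form $\lceil\sigma w/2\rceil$ disjoint pairs of positions, each meeting the support of $x$ once. If $y$ differs within a pair, swapping that pair reverses the sign. Hence the modulus is at most the probability that $y$ agrees within every pair.

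Reveal the pairs in turn. Before each one, fewer than $\sigma n/2$ positions have been revealed. It therefore disagrees with conditional probability at least $2(\sigma/2)(1/4)=\sigma/4$, which gives the bound. ∎

**Proposition 3.** *For a subspace $D\subseteq\mathbb F_2^l$, a word $u_0$ and $0\le\theta\le1$, we have $\sum_{u\in u_0+D}\theta^{|u|}\le\sum_{u\in D}\theta^{|u|}$.*

*Proof.* By Poisson summation, the left side is $|D^\perp|^{-1}\sum_{c\in D^\perp}(-1)^{c\cdot u_0}(1-\theta)^{|c|}(1+\theta)^{l-|c|}$. This is largest at $u_0=0$. ∎

## III. Lossless Joint Source-Channel Coding with a Smaller Penalty

Let $V$ be an arbitrary source on $\mathcal V^n$, let $W$ be an arbitrary channel from $\mathcal X^m$ to $\mathcal Y^m$, and let $q:\mathcal V^n\times\mathcal U^l\to\mathcal X^m$ be a quantizer. The scheme of [1] transmits
$$X=q(V,U),\qquad U=\tilde F(V)+\bar U,$$
where the dither $\bar U$ is uniform and $V,\tilde F,\bar U$ are independent. The decoder knows $\tilde F$, $\bar U$ and the output $Y$. Let $\epsilon_n$ be its least average error probability. We use discrete notation for $Y$; densities may be substituted.

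Because of the dither, $U$ is uniform and independent of $V$, and $(V,U,X,Y)$ is independent of $\tilde F$. Define
$$J=\ln\frac{W(Y|X)}{P_Y(Y)}-\ln\frac1{P_V(V)},\qquad I=\ln\frac{W(Y|X)}{P_{Y|V}(Y|V)}.$$
We also regard these as functions of $(v,u,y)$. The posterior of $z=(v,u)$ given $Y=y$ alone is $\pi_y(z)=|\mathcal U|^{-l}e^J$. Put
$$G=|\mathcal U|^{-l}\,\big|\{z:\pi_Y(z)\ge\pi_Y(V,U)\}\big|\le e^{-J}.$$
Then $E\min\{1,G\}$ is the random-coding union bound [14] for codewords drawn from $P_{X|V}$, with the term of the transmitted message included.

Choose a set $\mathcal R\subseteq\mathcal P^*$, a number $B\ge0$ and a threshold $t_0\in[-\infty,\infty)$. Types outside $\mathcal R$ are charged as in [1], through
$$\beta'_{\mathcal R}(v,x)=\max_{P\in\mathcal P^*\setminus\mathcal R,\ u\in\mathcal U^l}\ \frac1{|q^{-1}(v,x)|}\sum_{u'\in q^{-1}(v,x)}\alpha(P,P_{u'-u}),$$
where $q^{-1}(v,x)=\{u:q(v,u)=x\}$. Types in $\mathcal R$ are charged through
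$$\delta=2\sum_{P\in\mathcal R}|\mathcal T_P|\,\eta_P,\qquad
\eta_P=\sup_{\max\{t_0,0\}\le t\le l\ln|\mathcal U|}e^{-t}\big(\kappa_P(t)-B\big)^+.\tag{3}$$
For $z=(v,u)$ and $z'=(v',u')$, write $\Gamma(z,z')=\Pr\{\tilde F(v'-v)=u'-u\}$.

**Lemma 1.** *Suppose that every slice $A_v=\{u:(v,u)\in\mathcal L\}$ of $\mathcal L\subseteq\mathcal V^n\times\mathcal U^l$ has density $a_v\le e^{-t_0}$. Then*
$$\sum_{z,z'\in\mathcal L:\ P_{v'-v}\in\mathcal R}\Gamma(z,z')\le B|\mathcal U|^{-l}|\mathcal L|^2+\delta|\mathcal L|.$$

*Proof.* Take two nonempty slices with $P=P_{v'-v}\in\mathcal R$, and set $e^{-t}=\min\{a_v,a_{v'}\}$. By Proposition 1, their contribution divided by $|\mathcal U|^l$ is at most
$$\kappa_P(t)a_va_{v'}\le Ba_va_{v'}+\eta_P(a_v+a_{v'}).$$
Sum over $v,v'$, using $\sum_va_v=|\mathcal U|^{-l}|\mathcal L|$. ∎

This lemma yields the general result.

**Theorem 1.** *For every random linear code, source, channel and quantizer, every choice of $\mathcal R,B,t_0$, and every real $\gamma$,*
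$$\epsilon_n\le\Pr\big\{J\le\ln\big(B+\beta'_{\mathcal R}(V,X)\big)+\gamma\ \text{ or }\ I<t_0\big\}+e^{-\gamma}+\delta.\tag{4}$$
*If $\mathcal R=\mathcal P^*$, then also*
$$\epsilon_n\le\Pr\{I<t_0\}+E\min\{1,2BG\}+\delta.\tag{5}$$

*Proof.* For each $y$, we will choose a list $\mathcal L_y$ of pairs having positive posterior and $I\ge t_0$. For fixed $(v,y)$, the average of $e^I$ over $u$ is one. Hence Lemma 1 applies to every subset of $\mathcal L_y$.

Among the listed pairs satisfying $u=\tilde F(v)+\bar U$, the decoder picks one with the largest $\pi_y$. Since $\tilde F$ is independent of $(V,U,Y)$, the union bound gives
$$\epsilon_n\le\Pr\{(V,U)\notin\mathcal L_Y\}+E\sum_{z,z'\in\mathcal L_Y:\ v\ne v'}\min\{\pi_Y(z),\pi_Y(z')\}\,\Gamma(z,z').\tag{6}$$
Apply Lemma 1 to $\{z\in\mathcal L_y:\pi_y(z)>p\}$ and integrate over $p>0$. Given $Y=y$, the terms of (6) with $P_{v'-v}\in\mathcal R$ then total at most
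$$B|\mathcal U|^{-l}\sum_{z,z'\in\mathcal L_y}\min\{\pi_y(z),\pi_y(z')\}+\delta.\tag{7}$$

To prove (4), list the pairs for which the event in (4) fails. The first term of (7) is at most $B|\mathcal U|^{-l}|\mathcal L_y|$. The list is a union of sets $\{v'\}\times q^{-1}(v',x')$. So for each $z$,
$$\sum_{z'\in\mathcal L_y:\ P_{v'-v}\in\mathcal P^*\setminus\mathcal R}\Gamma(z,z')\le|\mathcal U|^{-l}\sum_{z'\in\mathcal L_y}\beta'_{\mathcal R}(v',q(z')).$$
Bounding the minimum by $\pi_y(z)$ in these terms, we find that the whole sum in (6) is at most
$$\delta+|\mathcal U|^{-l}\sum_{z'\in\mathcal L_y}\big(B+\beta'_{\mathcal R}(v',q(z'))\big)\le\delta+e^{-\gamma}\sum_{z'}\pi_y(z')=\delta+e^{-\gamma}.$$

To prove (5), list the pairs with $I\ge t_0$ and $2BG<1$. In (7), charge each pair to a member with the smaller posterior. The expectation of (7) is then at most $E[2BG\,1\{2BG<1\}]+\delta$. Substituting in (6) proves (5). ∎

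With $\mathcal R=\emptyset$, $B=0$, $t_0=-\infty$ and $\gamma=n\gamma_n$, inequality (4) gives the main theorem of [1], whose penalty is $\ln\beta'=\ln\beta'_\emptyset$. For the identity quantizer $q(v,u)=u$, we have $\beta'=\max_{P\in\mathcal P^*,Q}\alpha(P,Q)$. For a deterministic binary code, the input $1^n$ alone then gives $\beta'\ge2^l/\binom l{\lfloor l/2\rfloor}\ge\sqrt l$.

A bounded penalty is the best possible up to a constant shift. Given $(Y,\tilde F)$, at most $|\mathcal U|^l$ pairs are decoded correctly, one for each value of $\bar U$. Hence every code satisfies the usual converse
$$\epsilon_n\ge\Pr\{J\le-\gamma\}-e^{-\gamma}.\tag{8}$$

Our first application concerns sparse generator matrices, which cannot have good joint spectra [3]. A related phenomenon for sparse hashing appears in [15].

**Corollary 1.** *For each $\tau>0$ there is a constant $C$ with the following property. Let $l\le n^2$, and let the binary generator matrix of $F$ have independent Bernoulli$(C\ln n/n)$ entries. Then, uniformly over sources, channels, quantizers and $\gamma$,*
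$$\epsilon_n\le\Pr\{J\le\gamma\text{ or }I<\tau n\}+5e^{-\gamma}+o(1).$$

*Proof.* Take $\mathcal R=\mathcal P^*$, $B=5$ and $t_0=\tau n$. Here $\lambda_w(j)=\rho_w^j$, where $\rho_w=(1-2C\ln n/n)^w\le n^{-2Cw/n}$.

If $w\ge2n/C$, choosing $\rho=2\rho_w$ in $\omega_j$ gives $\kappa_w(t)\le4e^{4\rho_wt}\le5$ for $t\le n^2$ and large $n$. Thus $\eta_w=0$. For smaller $w$, choosing $\rho=\rho_w$ gives
$$\eta_w\le(l+2)e^{-\tau n(1-\rho_w)/2}\le(l+2)\big(n^{-\tau Cw/2}+e^{-\tau n/4}\big).$$
Therefore $\delta=2\sum_{1\le w<2n/C}\binom nw\eta_w\to0$ when $C$ is large enough. ∎

For this ensemble and the identity quantizer, the penalty of [1] is $(1-o(1))\,l\ln2$, as one sees from a weight-one input and the zero output.

## IV. Explicit Linear Codes with Bounded Penalty

Let $K=l/n$ and assume $K_0\le K\le n$. The absolute constant $K_0$ is taken large enough for the inequalities below; in particular, $n$ is large. Let $\xi=K^{-1/5}$, and let $\ell$ be the power of two in $[150/\xi,300/\xi)$. Set
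$$h=2\log_2\ell,\quad k=\lceil n/h\rceil,\quad s=\lceil15(\log_2n)/h\rceil,\quad S=sh,$$
$$M=\lceil16k/(\xi s)\rceil,\quad r=2\lceil h\ln K\rceil,\quad\Lambda=8rh,\quad\theta=11/K.$$
Then $14\le h\le\ln K$, $\Lambda\le20\ln^3K$, $Ms\le17k/\xi$ and $2^S=n^{O(1)}$. Below, "constructible" means computable deterministically in time polynomial in $n$.

Concatenation is a standard way to obtain small bias [16]. We must also control the transpose of the code. For this we delete the information symbols of a systematic outer code and use a sparse inner code.

**Lemma 2.** *There is a constructible linear map $\phi:\mathbb F_2^n\to(\mathbb F_2^S)^M$ such that:*

1. *for $x\ne0$, at most $\xi M/4$ blocks of $\phi(x)$ have weight less than $s/2$;*
2. *if $0<|y|\le k/4$, then $|\phi^{\mathsf T}y|\ge n/\Lambda$.*

*Proof.* Consider the Garcia–Stichtenoth tower $\mathcal F_i=\mathbb F_{\ell^2}(x_1,\dots,x_i)$, where $x_i^\ell+x_i=x_{i-1}^\ell/(x_{i-1}^{\ell-1}+1)$. We use the following facts [17], [18].

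- The genus of $\mathcal F_i$ is at most $\ell^i$, and the pole $P_\infty$ of $x_1$ is totally ramified.
- The places $x_1=a\in\mathbb F_{\ell^2}$ with $a^\ell+a\ne0$ split completely, giving $(\ell-1)\ell^i$ rational places.
- Generator matrices for the evaluations of $L(\Delta P_\infty)$ at these places are computable in time polynomial in the code length.

To reach every $k$ we pass to an intermediate field, as in [19]. Let $k'$ be the power of two in $(k/8,k/4]$, and let $i\ge2$ be least with $\ell^i\ge k'$. The Galois group of $\mathcal F_i/\mathcal F_{i-1}$ consists of the translations of $x_i$ by $\mathbb F_\ell$. Take a subgroup $H$ of order $\ell^i/k'$. By the Hurwitz formula, its fixed field has genus $g\le k'+1\le k/2$. The $H$-orbits of the evaluation places give $(\ell-1)k'\ge18k/\xi\ge k+Ms$ rational places of this field.

Let $P'$ be the place below $P_\infty$, and put $\Delta=k+g-1$. By the standard bounds [20, Ch. 2], the code from $L(\Delta P')$ has dimension $k$ and dual distance at least $k-g+1>k/2$. Each nonzero codeword has at most $\Delta\le2k$ zeros.

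This code is constructible. Evaluation on $L(|H|\Delta P_\infty)$ is injective, so the code is obtained by taking the words constant on $H$-orbits and keeping one coordinate per orbit. The value of $\Delta$ is found by increasing it until the dimension is $k$.

Encode systematically on an information set, and output only $Ms$ of the other symbols, in blocks of $s$. Write all symbols in a binary basis, and fix the last $kh-n<h$ input bits to zero. This defines $\phi$. For a nonzero input, at most $4k/s\le\xi M/4$ blocks have more than $s/2$ zero symbols, which proves the first claim.

Let $\phi_0$ be the map before the input bits are fixed. For $y\ne0$, the identity $y\cdot\phi_0(x)+(\phi_0^{\mathsf T}y)\cdot x=0$ is a nontrivial relation among at most $|y|+|\phi_0^{\mathsf T}y|$ code symbols. Any set of at most $k/2$ symbols of a uniform codeword is jointly uniform, so $|y|+|\phi_0^{\mathsf T}y|>k/2$. If $|y|\le k/4$, this gives $|\phi^{\mathsf T}y|\ge k/4-h\ge n/\Lambda$. ∎

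**Lemma 3.** *For $N\in\{\lfloor l/M\rfloor,\lceil l/M\rceil\}$, there are constructible vectors $c_1,\dots,c_N\in\mathbb F_2^S$ of weight at most $2r$ such that:*

1. *$(z\cdot c_i)_{i\le N}$ has bias at most $\xi/2$ whenever $|z|\ge s/2$;*
2. *$\sum_{j\ge1}A_j\theta^j\le n^{-2}$, where $A_j$ counts the $j$-sets of indices whose vectors sum to zero.*

*Proof.* The parameters give $K^{4/5}S/20\le N\le K^{4/5}S$. First draw the $c_i$ independently. Each is a sum of $2r$ independent uniform unit vectors, where each of the last $r$ is omitted independently with probability $1/2$. With $\zeta=|z|/S$, and since $r$ is even,
$$\nu(z):=E(-1)^{z\cdot c_i}=(1-2\zeta)^r(1-\zeta)^r\ge0.$$
Put $j_0=S/(4r)$ and
$$\Psi=\sum_{|z|\ge s/2}\sum_{\pm}\exp\Big(\pm\frac\xi4\sum_i(-1)^{z\cdot c_i}-\frac{\xi^2N}8\Big)+\sum_{1\le j\le j_0}A_j+n^2\sum_{j>j_0}A_j\theta^j.$$
Both claims hold if $\Psi<1$, because the $A_j$ are integers.

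If $|z|\ge s/2$, then $\nu(z)\le e^{-r/(2h)}\le1/K\le\xi/4$. By Hoeffding's lemma, the first part of $\Psi$ has mean at most $2^{S+1}e^{-\xi^2N/32}\le1/4$.

Next, $EA_j=\binom NjE_z\nu(z)^j$ for uniform $z$. Khintchine's inequality gives $E_z|1-2\zeta|^p\le(p/S)^{p/2}$ for $p\ge2$. For $1\le j\le j_0$, it follows that
$$EA_j\le\Big[\frac{eNr}S\Big(\frac{rj}S\Big)^{r/2-1}\Big]^j\le(4eKr2^{-r})^j\le8^{-j}.$$
For $j>j_0$, we have $E_z\nu(z)^j\le E_z|1-2\zeta|^{S/4}\le2^{-S/4}$. Hence
$$\sum_{j>j_0}EA_j\,\theta^j\le2^{-S/4}e^{\theta N}\le2^{-S/5}\le n^{-3}.$$
Altogether, $E\Psi\le1/4+1/7+1/n\le1/2$.

Now fix the vectors one at a time by the method of conditional expectations, as in [21]. There are at most $2^S$ candidates at each step. Each exponential in $\Psi$ factors over $i$. Also, with $A_0=1$,
$$\sum_jA_jT^j=E_z\prod_i\big(1+T(-1)^{z\cdot c_i}\big),$$
and the conditional expectation of this polynomial is obtained by replacing each undetermined sign by $\nu(z)$. So all conditional expectations of $\Psi$ can be computed to within $1/(8N)$ in polynomial time. Choosing the smallest computed value at each step ends with $\Psi\le3/4$. ∎

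Let $\psi$ apply these inner codes to the $M$ blocks, with lengths chosen to sum to $l$. Our code is $f=\psi\circ\phi$. Put $D=\ker\psi^{\mathsf T}$.

**Lemma 4.** *The code $f$ has the following properties.*

1. *For $x\ne0$, the word $f(x)$ has bias at most $\xi$.*
2. *If $|u|\le n/\Lambda$ and $|f^{\mathsf T}u|<n/\Lambda$, then $u\in D$.*
3. *$\sum_{u\in D}\theta^{|u|}\le2$.*

*Proof.* The exceptional blocks of Lemma 2 occupy at most $\xi l/2$ output positions, and the other blocks have bias at most $\xi/2$. This proves the first claim. For the second, $y=\psi^{\mathsf T}u$ has weight at most $2r|u|\le k/4$, so Lemma 2 forces $y=0$. The sum in the third claim factors over the blocks. It is at most $(1+n^{-2})^M\le2$, since $M\le17n^{6/5}$. ∎

**Lemma 5.** *Let $L=K^{1/6}$, and set*
$$t_0=-\infty\ \text{ if }K\ge\ln^6n,\qquad t_0=ne^{-L}\ \text{ otherwise}.\tag{9}$$
*For the code $f$, with $\mathcal R=\mathcal P^*$ and $B=24$, we have $\delta\le1/n$.*

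*Proof.* Put $\mu=11\xi$. Since $\lceil\xi^{-2}\rceil^2n\le l$, Proposition 2(a), Lemma 4 and (2) give $\lambda_w(j)\le\mu^{\min\{j,n\}}$. As $\omega_j(t)\le e^t$, the levels $j>n$ contribute at most $l\mu^ne^t$ to $\kappa_w(t)$.

Let $\kappa'_w(t)$ be the contribution of the levels $j\le n$. Choosing $\rho=2\mu$ gives, for these levels,
$$\lambda_w(j)\omega_j(t)\le2^{-j}e^{4\mu t},\qquad\text{so}\qquad\kappa'_w(t)\le4e^{4\mu t}.\tag{10}$$
Let $t_w=2\ln\big(n^3\binom nw\big)\le2n$. We will prove that
$$\kappa'_w(t)\le24\qquad\text{for }\max\{t_0,0\}\le t<t_w.\tag{11}$$
For $t\ge t_w$, (10) gives $e^{-t}\kappa'_w(t)\le4e^{-t/2}\le4n^{-3}/\binom nw$. So (11) implies
$$\delta\le2l(2\mu)^n+8n^{-2}\le1/n.$$

If $t\le1/(4\mu)$, then (11) follows from (10). Assume $t>1/(4\mu)$. In both cases of (9), we then have $t\ge ne^{-L}$.

*The input weight is large.* First, $t\ge12\ln n$. Indeed, if $L\le\frac12\ln n$ then $t\ge\sqrt n$, and otherwise $t>K^{1/5}/44\ge24L>12\ln n$. Since $t<t_w$, it follows that $\ln\binom n{w^*}>t/4$. If $w^*\le t/(12L)$, we would instead have
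$$\ln\binom n{w^*}\le w^*\ln\frac{en}{w^*}\le\frac t{12L}\big(L+\ln(12eL)\big)\le\frac t6.$$
Thus $w^*>t/(12L)$.

*High levels.* By (10), the levels $8\mu t<j\le n$ contribute at most $4\cdot2^{-8\mu t}e^{4\mu t}\le4$ to $\kappa'_w(t)$.

*Low levels.* Note that $8\mu t\le16\mu n\le n/(2\Lambda)$. Call a word $u$ of weight at most $n/(2\Lambda)$ *exceptional* if
$$|f^{\mathsf T}(u+e)+e'|<n/(2\Lambda)\quad\text{for some }e\in\{0^l,1^l\},\ e'\in\{0^n,1^n\}.$$
By Lemma 4, two exceptional words with the same $(e,e')$ differ by an element of $D$. The exceptional words therefore lie in at most four cosets of $D$. If $N_j$ of them have weight $j$, Proposition 3 gives $\sum_jN_j\theta^j\le8$.

For every other $u$ in this range, apply Proposition 2(b) to $y=f^{\mathsf T}(u+e)$ with $\sigma=1/(2\Lambda)$. By (2), for $j\le8\mu t$,
$$\lambda_w(j)\le e^{-w^*/(32\Lambda^2)}+N_j\Big/\binom lj.\tag{12}$$
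We have $\omega_0(t)=1$. For $j\ge1$, choosing $\rho=j/(2t)$ gives
$$\omega_j(t)\Big/\binom lj\le\Big(\frac{2et}j\Big)^j\Big(\frac jl\Big)^j\le\theta^j.$$
So the second term of (12) contributes at most $16$ to $\kappa'_w(t)$.

Choosing $\rho=\mu$ gives $\sum_{j\le8\mu t}\omega_j(t)\le2e^{10\mu t\ln(1/\mu)}$. So the first term of (12) contributes at most
$$4\exp\Big(t\Big[10\mu\ln\frac1\mu-\frac1{384L\Lambda^2}\Big]\Big)\le4.$$
The last step holds because $\mu\ln(1/\mu)=O(K^{-1/5}\ln K)$, whereas $L\Lambda^2=O(K^{1/6}\ln^6K)$.

The three contributions total at most $24$, which proves (11). ∎

Theorem 1 and Lemma 5 now give the main result.

**Theorem 2.** *There are an absolute constant $K_0$ and a deterministic polynomial-time algorithm with the following property. Given $n$ and $l$ with $K=l/n\in[K_0,n]$, it outputs a linear code $f:\mathbb F_2^n\to\mathbb F_2^l$ such that, for every source on $\mathbb F_2^n$, every channel, every quantizer and every real $\gamma$, the scheme based on $f$ satisfies*
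$$\epsilon_n\le\Pr\{J\le\gamma\text{ or }I<t_0\}+24e^{-\gamma}+\frac1n,$$
$$\epsilon_n\le\Pr\{I<t_0\}+E\min\{1,48G\}+\frac1n.$$
*If $K\ge\ln^6n$, the event $I<t_0$ is absent. Otherwise $t_0=n\exp(-K^{1/6})$.*

In particular, take $l=\lceil n\ln^6n\rceil$ and any sequence $\gamma_n$ with $n\gamma_n\to\infty$. Then
$$\limsup_{n\to\infty}\Pr\Big\{\frac1n\ln\frac{W(Y|X)}{P_Y(Y)}\le\frac1n\ln\frac1{P_V(V)}+\gamma_n\Big\}\le\epsilon$$
implies $\limsup_n\epsilon_n\le\epsilon$. This is the main theorem of [1] with its penalty term deleted, for one explicit sequence of codes. A source over another finite alphabet is covered by first writing its symbols in binary.

The same implication holds at a fixed positive rate if $\Pr\{I<\tau n\}\to0$ for some $\tau\in(0,1)$: take any integer $K\ge\max\{K_0,\ln^6(1/\tau)\}$. If the quantizer does not depend on $v$, then $I=J-\ln P_V(V)$. In that case it is enough that $\Pr\{-\ln P_V(V)<\tau n\}\to0$, whatever the channel.

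## V. Conclusions and Discussion

The scheme of Yang and Qiu does not need a code whose joint spectrum is close to that of a random map. Small bias controls the high Fourier levels, and a distance property of the transpose controls the low ones. Both can be obtained explicitly. At length $\lceil n\ln^6n\rceil$, the resulting code meets the converse (8) up to a constant shift of the threshold and the stated additive terms, simultaneously for all sources, channels and quantizers.

The constant $K_0$ given by our proof is very large, and we provide no efficient decoder. We leave open whether an explicit code of positive rate has bounded penalty without the condition on $I$, and whether the restriction $l/n\ge K_0$ can be removed.
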